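# Heavy Tails and Implicit Interventions in Stationary Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary causal models explain cross-sectional data as the equilibrium of a stochastic differential equation whose drift encodes the causal mechanisms. Their main attraction is that they allow feedback. However, nonparametric recovery of the drift has been established only when the causal graph is known and acyclic. In this paper we remove both restrictions for systems with saturating interactions and known heavy-tailed noise. We show that an extreme value of a variable acts as an *implicit intervention*, which cuts every feedback loop through that variable. As a result, on any known graph without two-cycles, one stationary distribution determines the whole drift. If each parent acts monotonically, it also determines the graph. Neither statement needs a genericity assumption. For power-law noise and bounded in-degree, we learn all $d$ mechanisms to uniform accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log d$ samples by linear programming. Counterexamples show that two-cycles cannot be allowed, and that recovery of the graph fails under Brownian noise.

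## 1 Introduction

Many dynamical systems can be measured only once. Sequencing a cell, for example, destroys it. Stationary causal models treat such measurements as independent draws from the equilibrium of a stochastic differential equation (SDE), and read the causal graph from the sparsity of its drift (Varando & Hansen, 2020; Lorch et al., 2024). This raises a basic question: does the equilibrium determine the drift?

Much is known for linear drifts. Under known Brownian noise, the drift on a given graph is globally identifiable exactly when the graph has no two-cycles (Dettling et al., 2023). An unknown acyclic graph is determined only up to an equivalence class (Améndola et al., 2025). Under non-Gaussian Lévy noise with enough moments, a generic linear drift on a connected graph is identifiable up to scale (Recke & Hansen, 2026).

Less is known for nonlinear drifts. Lorch et al. (2024) fit cyclic neural drifts, without an identifiability guarantee. Recently, Schwank & Drton (2026) proved nonparametric identifiability for diffusions whose graph is *known and acyclic*. To our knowledge, the nonparametric problem has remained open both for graphs with feedback and for unknown graphs.

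We solve both problems for systems in which each variable decays linearly and is driven by a bounded, saturating function of the state. This is the usual form of gene-regulatory models and of Hopfield networks. The saturating functions are otherwise arbitrary. The noise must have heavy-tailed jumps, which may be arbitrarily rare. Our theorems do not contain the results above, because linear interactions are unbounded and Brownian motion has no jumps.

The argument is as follows. After a very large jump, a variable is too far out for a bounded input to matter, and its own effect on the others has saturated. It therefore behaves as if an experimenter had fixed it at infinity. Since the noise coordinates are independent, the stationary law contains such an experiment for every set of variables. An induction over these experiments recovers the drift everywhere.

Two earlier ideas are close to this one. Heavy tails reveal the causal order in static acyclic models, where extremes propagate from cause to effect (Gnecco et al., 2021; Routh & Bai, 2026). Here we rely instead on their failure to propagate. Removing a dependence by sending a covariate to infinity is known in econometrics as identification at infinity (Chamberlain, 1986; Tamer, 2003). In our setting the variables sent to infinity are themselves inside the feedback loops.

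## 2 Background

We write $[d]=\{1,\dots,d\}$, $x_T=(x_i)_{i\in T}$, and $|\cdot|$ for the maximum norm.

**Heavy-Tailed Lévy Processes.** Let $Z_1,\dots,Z_d$ be independent real Lévy processes with generators
$$
\mathcal A_i\varphi(x)=\frac{\sigma_i^2}{2}\varphi''(x)+\int\big[\varphi(x+z)-\varphi(x)-z\varphi'(x)1_{|z|\le1}\big]\,\nu_i(dz).
$$
We call a sign $s\in\{+,-\}$ a *heavy end* of node $i$ if $\int_{|z|>1}e^{\eta sz}\nu_i(dz)=\infty$ for every $\eta>0$.

**Assumption 2.1.** For every node $i$:

1. $\int_{|z|>1}\log|z|\,\nu_i(dz)<\infty$;
2. at least one end is heavy;
3. either $\sigma_i>0$, or $\nu_i$ charges both half-lines.

This holds for $\alpha$-stable noise with $\alpha\in(0,2)$ and skewness in $(-1,1)$. It also holds for Brownian motion plus one-sided Pareto, lognormal or stretched-exponential bursts. It is in force throughout, except in Proposition 4.1(iv).

**Stationary Causal Models.** We study
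$$
dX_i(t)=\big(-a_iX_i(t)+g_i(X(t))\big)\,dt+dZ_i(t),\qquad i\in[d], \tag{2.1}
$$
with rates $a_i>0$ and bounded Lipschitz *mechanisms* $g_i$. The mechanism $g_i$ may depend on $x_i$. The solution is a Feller process within bounded distance of an Ornstein–Uhlenbeck process, so it has a stationary law $\mu$.

Put $\mathcal L_i=\mathcal A_i-a_ix_i\partial_i$, acting on $x_i$, and $\mathcal L_0=\sum_i\mathcal L_i$. Let $\mathcal D$ be the set of $C^2$ functions for which $\varphi$, $\nabla\varphi$, $\nabla^2\varphi$ and every $x_i\partial_i\varphi$ are bounded. Itô's formula gives
$$
\int(\mathcal L_0\varphi+g\cdot\nabla\varphi)\,d\mu=0,\qquad\varphi\in\mathcal D. \tag{2.2}
$$

Extend the stationary solution to all real times and write $X=X(0)$. Variation of constants gives
$$
|X-N|\le K:=\max_i\frac{\|g_i\|_\infty}{a_i},\qquad N_i:=\int_{-\infty}^0e^{a_iu}\,dZ_i(u). \tag{2.3}
$$
The $N_i$ are independent. They are well defined by the logarithmic moment condition (Sato, 1999, Theorem 17.5).

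**Causal Graphs.** The graph of a model has an edge $j\to i$, for $j\ne i$, when $g_i$ depends on $x_j$. A model is *compatible* with $G$ if its graph is a subgraph of $G$. The *family* of $i$ consists of $i$ and its parents. A graph is *simple* if it has no two-cycle $i\rightleftarrows j$. Longer cycles are allowed.

Two models are *equivalent* if they have the same noise law and share a stationary law.

## 3 The Implicit Interventions of Heavy Tails

We first describe what remains of a mechanism when some of its inputs are infinite. We then show that the stationary law carries information about these limits.

**Mechanisms at Infinity.**

**Definition 3.1 (Saturation).** A bounded Lipschitz function is *saturating* if, for each variable $x_j$, its pointwise limits as $x_j\to+\infty$ and as $x_j\to-\infty$ exist and are saturating functions of the remaining variables. Constants are saturating.

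From now on all mechanisms are saturating. This only excludes oscillation at infinity. It holds for any bounded Lipschitz function given by a finite formula in arithmetic operations, $\exp$, $\log$ and $\max$, by o-minimality (Wilkie, 1996). Examples include Lipschitz Hill functions and sigmoidal networks of any depth.

**Definition 3.2 (Face).** A *face* is a possibly empty sequence $\pi=((j_1,s_1),\dots,(j_m,s_m))$ of distinct nodes, each paired with one of its heavy ends. The remaining nodes are *free*. For a saturating function $h$, we put
$$
h^\pi=\lim_{x_{j_m}\to s_m\infty}\cdots\lim_{x_{j_1}\to s_1\infty}h .
$$

Thus $g^\pi$ describes the mechanisms after an intervention that fixes $x_{j_1},\dots,x_{j_m}$ at infinity.

**The Effect of Reweighting.** Let $S\subset[d]$, let $s_j$ be a heavy end of each $j\in S$, and let $\eta\in(0,1]$. For thresholds $R_j$, define
$$
W(x)=\prod_{j\in S}\chi_j(x_j),\qquad \chi_j(x)=\frac1{1+e^{-\eta(s_jx-R_j)}},\qquad d\mathbb Q=\frac{W(N)}{\mathbb E W(N)}\,d\mathbb P. \tag{3.1}
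$$

**Lemma 3.1.** *Let $T$ be disjoint from $S$.*

*(a) We have $|\partial_jW|\le\eta W$ and $|\log W(X)-\log W(N)|\le\eta K|S|$.*

*(b) Under $\mathbb Q$, the $N_i$ are independent and $N_T$ has its original law. For $j\in S$, the law of $N_j$ depends only on $\chi_j$. For fixed $\eta$ and $r$, $\mathbb Q(s_jN_j>r)\to1$ as $R_j\to\infty$.*

*(c) For every $y\in\mathbb R^T$ and $\rho>0$, the probability $\mathbb Q(|X_T-y|\le\rho)$ has a positive lower bound that does not depend on $\eta$ or the thresholds.*

By (a), weighting the observations is almost the same as changing the noise at the nodes in $S$. By (b), arbitrarily flat weights can send those nodes to infinity. This is where heavy tails are needed. By (c), the other nodes still explore their whole state space.

**The Stationarity Equation on a Face.** The linear part of the drift is determined by the marginals.

**Lemma 3.2.** *Equivalent models have the same rates $a_i$.*

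For equivalent models with mechanisms $g$ and $\tilde g$, equation (2.2) therefore says that $v=g-\tilde g$ satisfies $\operatorname{div}(v\mu)=0$. This is one equation for $d$ unknown functions. Heavy tails provide a further equation on every face.

**Theorem 3.1.** *Consider two equivalent models, and let $\pi$ be a face with nonempty free set $T$. There is a probability measure $q$ with full support on $\mathbb R^T$ such that*
$$
\int\sum_{i\in T}v_i^\pi\,\partial_i\varphi\;dq=0\qquad\text{for all }\varphi\in\mathcal D(\mathbb R^T). \tag{3.2}
$$
*Consequently, if all but one of the functions $(v_i^\pi)_{i\in T}$ vanish identically, then so does the last.*

**Remark 3.1.** Taking $T=\{i\}$ shows that, on any graph, $g_i^\pi$ is identified whenever $i$ is the only free node. Suppose that both ends of every node are heavy. Among additive models $g_i=\sum_jg_{ij}(x_j)$ with monotone cross terms, the differences $g_{ij}(+\infty)-g_{ij}(-\infty)$ are then identified. Hence so is the signed graph, including its two-cycles.

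## 4 Causal Discovery from One Stationary Law

**Known Graphs.** Consider the cycle $1\to2\to3\to1$, and send $x_3$ to infinity. On this face $v_1$ depends on $x_1$ alone, so it vanishes by Remark 3.1. Theorem 3.1 then forces $v_2$ to vanish on the face. Since $v_2$ does not depend on $x_3$, it vanishes everywhere. The same reasoning gives a general criterion, which is local in the graph.

**Theorem 4.1.** *Consider two equivalent models compatible with a graph $G$. If the family of $i$ in $G$ contains no two-cycle, then $g_i=\tilde g_i$. In particular, if $G$ is simple, the two drifts are equal.*

This is a nonparametric counterpart of the theorem of Dettling et al. (2023), with the same condition on the graph.

**Unknown Graphs.** When the graph is unknown, the only further obstruction is an effect that can average to its own value at infinity.

**Definition 4.1 (Balanced edge).** An edge $j\to i$ is *balanced* if there is a face $\pi$, with $i$ and $j$ free, such that:

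- $g_i^\pi$ has the same limit function $h$ at every heavy end of $j$;
- $g_i^\pi-h$ takes both signs on some line parallel to the $x_j$-axis.

We call a model *monotone* if, for all $j\ne i$, the function $g_i$ is monotone on each line parallel to the $x_j$-axis. The direction may depend on the line, so a parent can activate in one context and repress in another. Dependence on $x_i$ is unrestricted.

**Theorem 4.2.** *Suppose that a model has a simple graph and no balanced edge. Then every equivalent model with a simple graph has the same drift, and hence the same graph. In particular, this holds for every monotone model with a simple graph.*

The competing model need not be monotone, and it may have balanced edges.

**Remark 4.1.** Many non-monotone models are covered. Suppose that both ends of every node are heavy. Let $g_i=\sum_mc_m\tanh(w_m\cdot x+\beta_m)$, where each $w_m$ has the family of $i$ as its support. Fixing any parent at infinity makes $g_i$ constant. Hence $j\to i$ is not balanced whenever $\sum_mc_m\operatorname{sign}(w_{mj})\neq0$.

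**Finite-Sample Analysis.** Although the argument uses limits at infinity, power-law tails make those limits accessible with polynomially many samples. Let $\tau(x)=x/(1+|x|)$, applied coordinatewise. We call $h$ *$\Lambda$-regular* if $|h|\le\Lambda$ and $|h(x)-h(y)|\le\Lambda|\tau(x)-\tau(y)|$.

**Assumption 4.1.** For some $k\ge1$ and $\Lambda\ge1$:

1. the model is monotone, and its graph is simple with in-degree at most $k$;
2. every $g_i$ is $\Lambda$-regular, and $\Lambda^{-1}\le a_i\le\Lambda$;
3. $\nu_i(dz)\ge\Lambda^{-1}|z|^{-1-\Lambda}dz$ on $\{|z|>1\}$, and $\sigma_i^2+\int\min(z^2,|z|^{1/\Lambda})\,\nu_i(dz)\le\Lambda$.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds, and that $k$, $\Lambda$, the rates and the noise law are known. There is a constant $C=C(k,\Lambda)$ such that, for all $\varepsilon,\delta\in(0,1/2)$, the estimator of Section A satisfies*
$$
\max_i\|\hat g_i-g_i\|_\infty\le\varepsilon
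$$
*with probability at least $1-\delta$, given $n\ge\varepsilon^{-C}\log(d/\delta)$ independent samples from $\mu$. The estimator is not given the graph. It solves $d^{O(k^2)}$ linear programs, each of size at most $(dn/\varepsilon)^C$.*

Define the strength of $j\to i$ as the largest change in $g_i$ obtained by varying $x_j$ alone. If every edge has strength above $4\varepsilon$, then thresholding the estimated strengths at $2\varepsilon$ recovers the graph exactly.

### 4.1 Counterexamples

The following examples show that the main hypotheses cannot be dropped.

**Proposition 4.1.** *In (i)–(iii), let the jumps be stable: $\nu_i(dz)=c_i^\pm|z|^{-1-\alpha_i}dz$ on $\{\pm z>0\}$, with $c_i^\pm>0$ and $\alpha_i\in(0,2)$.*

*(i) If the family of $i$ in $G$ contains a two-cycle, there are equivalent models compatible with $G$ for which $g_i\ne\tilde g_i$.*

*(ii) If balanced edges are allowed, there are equivalent models with graphs $1\to2$ and $2\to1$.*

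*(iii) There is a model with graph $1\to2$ in which doubling the speed of node 1, including its noise, can be offset by a nonzero change of $g_2$ that preserves the stationary law.*

*(iv) Under Brownian noise, there is a monotone model with graph $1\to2$ that is equivalent to a model with graph $2\to1$.*

By (i), the criterion of Theorem 4.1 is necessary and sufficient, node by node, for stable noise. By (iii), leaving the noise unspecified costs more than a global time scale.

The examples prescribe a density and then solve for a drift that makes it stationary. This technique is due to Eliazar & Klafter (2003). For asymmetric stable noise it is the construction of Camuto et al. (2021, Theorem 4.1). We use a version in which the whole correction is placed in one coordinate.

## 5 Conclusion

With saturating interactions and heavy-tailed noise, one stationary distribution carries information about interventions on every set of variables. This determines the nonparametric drift on every simple graph. For monotone models it also determines the graph, from a number of samples logarithmic in the dimension when the tails are polynomial and the in-degree is bounded.

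Our method needs bounded interactions, and we have not optimised the exponent in Theorem 4.3, which grows quickly with $k$. We also do not know whether Theorem 4.1 holds under purely Brownian noise.

---

# Supplementary Document

This supplement has two parts.

1. Section A defines the estimator of Theorem 4.3.
2. Section B proves the results in the order in which they were stated.

## A The Estimation Scheme

The estimator enforces empirical versions of (2.2), as do those of Hansen & Scheinkman (1995) and Lorch et al. (2024). The weights (3.1) allow us to do this for one family at a time. Fix a small $\eta>0$, to be chosen in Section B.6. Fix also a smooth function $\beta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$.

**Tests.** A *test* consists of:

- disjoint sets $T,S\subset[d]$ with $1\le|T|\le k+1$ and $|S|\le2k(k+1)$;
- signs $(s_j)_{j\in S}$ and a node $l\in T$;
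- a centre $y\in(\eta\mathbb Z)^T$ with $|y|\le1/\eta$, and a radius $\rho\in\eta\mathbb Z\cap[\eta,1]$.

Given a test, define $W$ by (3.1) with $R_j=\eta^{-2}$. Put $\bar W=W/\mathbb EW(N)$, which depends only on known quantities. Let $\varphi$ be the function of $x_T$ that vanishes as $x_l\to-\infty$ and satisfies
$$
\partial_l\varphi(x_T)=\prod_{j\in T}\beta\big((x_j-y_j)/\rho\big).
$$
For functions $h=(h_j)_{j\in T}$, the *residual* of the test is
$$
r_h=\mathcal L_0(\bar W\varphi)+\bar W\sum_{j\in T}h_j\,\partial_j\varphi .
$$

**Candidates.** A *candidate* for node $i$ consists of:

- a set $F\ni i$ with $|F|\le k+1$;
- for each $j\in F$, a parent set $P_j\subset[d]\setminus\{j\}$ of size at most $k$, such that $P_i=F\setminus\{i\}$ and there is no two-cycle within $F$;
- for each $j\in F$, a $\Lambda$-regular function $h_j$ of $x_{P_j\cup\{j\}}$.

A candidate is *feasible* if, for every test with $T\subset F$, the sample mean of $r_h$ is at most $\sqrt\eta$ in absolute value. The estimator returns $\hat g_i=h_i$ from any feasible candidate, and $\hat g_i=0$ if there is none.

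For fixed parent sets, both feasibility and regularity are linear constraints on the values of the $h_j$ at the sample points. Any solution extends to $\Lambda$-regular functions by Lipschitz extension followed by clipping. There are $d^{O(k^2)}$ choices of parent sets, and each gives one linear program.

## B Postponed Proofs

### B.1 Proof of Lemma 3.1

**(a)** We have $|\chi_j'|=\eta\chi_j(1-\chi_j)\le\eta\chi_j$. The second claim follows from (2.3).

**(b)** The density of $\mathbb Q$ is a product of functions of the independent processes $Z_j$, $j\in S$. This gives the claims about independence and marginal laws.

The variable $N_j$ is infinitely divisible, with Lévy measure $\int_0^\infty\nu_j(e^{a_ju}\,\cdot)\,du$. The part with $u\le1$ already has no exponential moment at the end $s_j$. Hence $\mathbb Ee^{\eta s_jN_j}=\infty$ (Sato, 1999, Theorem 25.3). By monotone convergence,
$$
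e^{\eta R_j}\,\mathbb E\chi_j(N_j)=\mathbb E\big[(e^{-\eta R_j}+e^{-\eta s_jN_j})^{-1}\big]\to\infty\qquad\text{as }R_j\to\infty .
$$
It follows that
$$
\mathbb Q(s_jN_j\le r)\le\frac{e^{\eta(r-R_j)}}{\mathbb E\chi_j(N_j)}\to0. \tag{B.1}
$$

**(c)** Choose $t>0$ with $t\max_i\|g_i\|_\infty\le\rho/2$. For $i\in T$, put
$$
\xi_{i,t}=\int_{-t}^0e^{a_iu}\,dZ_i(u),\qquad Y_i=e^{-a_it}X_i(-t).
$$
Variation of constants gives $|X_i-Y_i-\xi_{i,t}|\le\rho/2$ and $|Y_i-(N_i-\xi_{i,t})|\le K$.

Under $\mathbb P$, the vector $(\xi_{i,t})_{i\in T}$ is independent of $(Y,N_S)$. Under $\mathbb Q$ it therefore keeps its law and remains independent of $Y$. The vector $(N_i-\xi_{i,t})_{i\in T}$ also keeps its law. Thus, for any $M>0$,
$$
\mathbb Q(|X_T-y|\le\rho)\ge\prod_{i\in T}\Big[\mathbb P(|N_i-\xi_{i,t}|\le M)\inf_{|z|\le M+K}\mathbb P\big(|\xi_{i,t}+z-y_i|<\rho/2\big)\Big]. \tag{B.2}
$$
The right-hand side does not involve $W$. The first factors are positive for large $M$. Each infimum is that of a lower semicontinuous function over a compact set, so it is positive if $\xi_{i,t}$ has full support.

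Full support is clear when $\sigma_i>0$. Otherwise, the support of the Lévy measure $\int_0^t\nu_i(e^{a_iu}\,\cdot)\,du$ of $\xi_{i,t}$ contains nondegenerate compact intervals $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$. Then $\xi_{i,t}$ has an independent compound Poisson summand whose support contains $mI_++m'I_-$ for all integers $m,m'\ge0$. The sets $mI_+$ cover a half-line, so these sums cover $\mathbb R$. ∎

### B.2 Proof of Lemma 3.2

Fix a node $i$. After a reflection, we may assume that its end $+$ is heavy. Let $\psi$ be the Lévy exponent of $Z_i$. For rate $a$, the characteristic function of $N_i$ at $\omega$ is
$$
\exp\Big(a^{-1}\int_0^\infty\psi(e^{-u}\omega)\,du\Big).
$$
So $N_i$ has the law of $V_{1/a}$, for a Lévy process $V$ that does not depend on $a$.

Write $U\approx U'$ if there is a constant $C\ge0$ such that
$$
\mathbb P(U>x+C)\le\mathbb P(U'>x)\le\mathbb P(U>x-C)\qquad\text{for all }x.
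$$
This is an equivalence relation on laws, and it is preserved by convolution with a fixed law.

Suppose that the two rates differ. By (2.3), $V_t\approx X_i\approx V_{t'}$ for some $0<t<t'$. Convolving repeatedly with the law of $V_{t'-t}$ gives $V_t\approx V_u$ for some $u\ge2t$. Write $V_u=U_1+U_2+U_3$ with independent terms, where $U_1$ and $U_2$ have the law of $V_t$.

Choose $C_1>0$ with $\mathbb P(U_2+U_3>-C_1)\ge0.9$, and put $\bar F(x)=\mathbb P(V_t>x)$. Apply inclusion–exclusion to the event $\{U_1>x,\ U_2+U_3>-C_1\}$ and to its counterpart with $U_1$ and $U_2$ exchanged. For all large $x$,
$$
\bar F(x-C_1-C)\ge\mathbb P(V_u>x-C_1)\ge1.8\,\bar F(x)-\bar F(x)^2\ge1.5\,\bar F(x).
$$
Hence $\bar F$ decays exponentially. This contradicts $\mathbb Ee^{\eta N_i}=\infty$ for every $\eta>0$. ∎

### B.3 Proof of Theorem 3.1

By Lemma 3.2 and (2.2),
$$
\mathbb E[v(X)\cdot\nabla\Phi(X)]=0,\qquad\Phi\in\mathcal D. \tag{B.3}
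$$
Let $\pi=((j_1,s_1),\dots,(j_m,s_m))$ and $S=\{j_1,\dots,j_m\}$. Let $v^{(p)}$ be the result of taking the first $p$ limits, so that $v^{(0)}=v$ and $v^{(m)}=v^\pi$. These functions share a Lipschitz constant. Each limit is therefore locally uniform in the remaining variables.

**Choice of the weights.** Fix $\eta\in(0,1)$. By (2.3) and Lemma 3.1(b), there is a compact cube $J$ with $\mathbb Q(X_T\in J)\ge1-\eta$ for every choice of thresholds.

We choose compact intervals $J_p$ and thresholds $R_{j_p}$ in the order $p=m,\dots,1$. At step $p$, first choose $r_p$ such that $|v^{(p-1)}-v^{(p)}|\le\eta$ whenever
$$
s_px_{j_p}\ge r_p,\qquad x_T\in J,\qquad x_{j_{p'}}\in J_{p'}\ \text{ for all }p'>p.
$$
Then use Lemma 3.1(b) to choose $R_{j_p}$ and a compact interval $J_p\subset\{x:s_px\ge r_p\}$ such that
$$
\mathbb Q\big([N_{j_p}-K,\,N_{j_p}+K]\subset J_p\big)\ge1-\eta .
$$
Later choices do not change this probability. By (2.3) and telescoping,
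$$
\mathbb Q\big(|v(X)-v^\pi(X_T)|\le m\eta\big)\ge1-(m+1)\eta. \tag{B.4}
$$

**Passage to the limit.** Let $\varphi\in\mathcal D(\mathbb R^T)$. Apply (B.3) to $\Phi=W\varphi$ and divide by $\mathbb EW(N)$. By Lemma 3.1(a), the terms that differentiate $W$ are $O(\eta)$. Replacing $W(X)$ by $W(N)$ in the other terms also costs $O(\eta)$. Together with (B.4), this gives
$$
\int\sum_{i\in T}v_i^\pi\,\partial_i\varphi\;dq_\eta=O(\eta),
$$
where $q_\eta$ is the law of $X_T$ under $\mathbb Q$.

The measures $q_\eta$ do not depend on $\varphi$. They are tight, by (2.3) and Lemma 3.1(b). Let $q$ be a weak limit along a sequence $\eta\to0$. The integrand is bounded and continuous, so (3.2) holds. Lemma 3.1(c) and the portmanteau theorem for closed cubes show that $q$ has full support.

**The last component.** Suppose that $v_l^\pi=0$ for all $l\in T\setminus\{i\}$. For $\psi\in C_c^\infty(\mathbb R^T)$, the antiderivative of $\psi$ in $x_i$ from $-\infty$ belongs to $\mathcal D$. Hence $\int v_i^\pi\psi\,dq=0$ for all such $\psi$, and $v_i^\pi=0$ holds $q$-almost everywhere. By continuity and full support, it holds everywhere. ∎

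### B.4 Proof of Theorem 4.1

Call $l\in T$ a *collector* of $T$ in a graph if every other node of $T$ is a parent of $l$. Two collectors would form a two-cycle.

Let $F$ be the family of $i$ in $G$. We show by induction on $|T|$ that $v_l^\pi=0$ for every face $\pi$ with free set $T\subset F$ and every $l\in T$. The statement is empty for $T=\varnothing$.

Suppose that $l$ is not a collector of $T$ in $G$. Then $v_l^\pi$ does not depend on $x_j$ for some $j\in T\setminus\{l\}$. It therefore equals its limit at a heavy end of $j$, which is zero by induction. Since $F$ contains no two-cycle, $T$ has at most one collector. Theorem 3.1 completes the induction step.

Finally, take $T=F$. As $v_i$ depends only on $x_F$, we obtain $v_i=v_i^\pi=0$. The rates agree by Lemma 3.2. ∎

### B.5 Proof of Theorem 4.2

Let $G$ and $\tilde G$ be the graphs of the two models, where the first model has no balanced edge. We show by induction on $|T|$ that $v_l^\pi=0$ for every face $\pi$ with free set $T\subset[d]$ and every $l\in T$.

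**Nodes that are not collectors.** Suppose that $l$ is a collector of $T$ in neither graph. Choose $u,\tilde u\in T\setminus\{l\}$ such that $g_l$ does not depend on $x_u$ and $\tilde g_l$ does not depend on $x_{\tilde u}$. For a heavy end $s$ of $u$, the induction hypothesis gives
$$
g_l^\pi=\lim_{x_u\to s\infty}g_l^\pi=\lim_{x_u\to s\infty}\tilde g_l^\pi .
$$
The right-hand side does not depend on $x_{\tilde u}$, so neither does $v_l^\pi$. Hence $v_l^\pi$ equals its limit at a heavy end of $\tilde u$, which is zero by induction.

**The collectors.** Each graph has at most one collector of $T$. If at most one node remains, Theorem 3.1 finishes the step. Otherwise, let $i$ be the collector in $G$ and let $j\neq i$ be the collector in $\tilde G$.

The graph $\tilde G$ is simple and contains $i\to j$, so $\tilde g_i$ does not depend on $x_j$. By induction, the limit of $g_i^\pi$ at every heavy end of $j$ equals $\tilde g_i^\pi$. The edge $j\to i$ of $G$ is not balanced. Thus $v_i^\pi$ does not take both signs on any line parallel to the $x_j$-axis. We can therefore write $|v_i^\pi|=\varsigma\,v_i^\pi$, where $\varsigma$ is a measurable $\pm1$-valued function of $x_{T\setminus\{j\}}$.

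Apply (3.2) to the $x_i$-antiderivative of a function $\psi\in C_c^\infty(\mathbb R^{T\setminus\{j\}})$. This test function does not depend on $x_j$, so only the $i$-th term remains, and $\int v_i^\pi\psi\,dq=0$. It follows that $\mathbb E_q[v_i^\pi\mid x_{T\setminus\{j\}}]=0$. Hence
$$
\int|v_i^\pi|\,dq=\int\varsigma\,v_i^\pi\,dq=0 .
$$
By continuity and full support, $v_i^\pi=0$. Theorem 3.1 then gives $v_j^\pi=0$, which completes the induction. The empty face gives $g=\tilde g$, and the rates agree by Lemma 3.2.

**Monotone models.** A pointwise limit of monotone functions on a line is monotone, since a subsequence has a common direction. So $g_i^\pi$ is monotone on each line parallel to the $x_j$-axis. Its difference from its limit at either end cannot take both signs on that line. Hence no edge is balanced. ∎

### B.6 Proof of Theorem 4.3

In this proof, $c$ and $C$ denote positive constants that depend only on $k$ and $\Lambda$. We take $\eta$ below a sufficiently small such constant. In (2.3) we have $K\le\Lambda^2$.

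**Step 1: estimates for the noise.** Consider $\int_Ie^{a_iu}dZ_i(u)$ for an interval $I\subset(-\infty,0]$. Its Brownian and compensated small-jump parts have total variance at most $\Lambda^2$. By subadditivity of $x\mapsto|x|^{1/\Lambda}$, its large-jump part has absolute moment of order $1/\Lambda$ at most $\Lambda^3$. So the integral is at most $C$ in absolute value with probability at least $1/2$. This remains true if some of the large jumps are removed.

Split off from $Z_i$ an independent compound Poisson process with Lévy measure $\Lambda^{-1}|z|^{-1-\Lambda}1_{|z|>1}dz$. For $t\le1$, it has exactly two jumps in $[-t,0]$ with probability at least $ct^2$. Given the jump times, each discounted jump has density at least $c(1+|z|)^{-1-\Lambda}$ on $\{|z|>1\}$. Their sum has density at least $c(1+|z|)^{-1-\Lambda}$ at every $z\in\mathbb R$. To see this, restrict one jump to $[-2,-1]$ if $z\ge0$, and to $[1,2]$ otherwise. Hence
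$$
\mathbb P(|\xi_{i,t}-z|<\rho)\ge c\,t^2\rho\,(1+|z|)^{-1-\Lambda},\qquad t,\rho\in(0,1]. \tag{B.5}
$$
Inserting this into (B.2) with $t=\rho/(2\Lambda)$ gives, for $|T|\le k+1$,
$$
\mathbb Q(|X_T-y|\le\rho)\ge c\Big(\frac{\rho}{1+|y|}\Big)^C. \tag{B.6}
$$

Taking $t=1$ in (B.5) also gives $\mathbb P(\pm N_j\ge R)\ge cR^{-1-\Lambda}$ for $R\ge1$. With $R_j=\eta^{-2}$, we obtain $\mathbb E\chi_j(N_j)\ge c\eta^{2+2\Lambda}$. Therefore $\bar W\le\eta^{-C}$, and the inequality in (B.1) yields
$$
\mathbb Q(s_jX_j<1/\eta)\le C\eta^{-2-2\Lambda}e^{-1/\eta}\le\eta,\qquad j\in S. \tag{B.7}
$$

**Step 2: concentration.** For every test, $\varphi$ and $\nabla\varphi$ are bounded by $C$. The functions $\nabla^2\varphi$, $x_j\partial_j\varphi$ and $x_j\chi_j'$ are bounded by $C/\eta$. Moreover, $\bar W\varphi$ depends on at most $C$ coordinates. Hence $|r_h|\le\eta^{-C}$, and $h\mapsto r_h$ is $\eta^{-C}$-Lipschitz in the supremum norm.

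There are at most $(d/\eta)^C$ choices of a test together with parent sets for the nodes of $T$. For each choice, the functions $h_j$ are bounded Lipschitz functions of $\tau(x)$ on cubes of dimension at most $k+1$. They therefore admit a $\gamma$-net of logarithmic size at most $C\gamma^{-(k+1)}$. Take $\gamma$ to be a sufficiently high power of $\eta$.

Now apply Hoeffding's inequality and a union bound. If $n\ge\eta^{-C}\log(d/\delta)$, then with probability at least $1-\delta$ the sample mean of every residual is within $\eta$ of its expectation. We work on this event.

Applying (2.2) to $\bar W\varphi$ gives
$$
\mathbb E\,r_h(X)=\mathbb E\Big[\bar W\sum_{j\in T}(h_j-g_j)\,\partial_j\varphi\Big]-\mathbb E\Big[\varphi\sum_{j\in S}g_j\,\partial_j\bar W\Big], \tag{B.8}
$$
with all functions evaluated at $X$. By Lemma 3.1(a), the last term is at most $C\eta$ in absolute value. So the candidate formed by the true family, parent sets and mechanisms is feasible. Conversely, every feasible candidate has $|\mathbb Er_h(X)|\le2\sqrt\eta$ for all of its tests.

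**Step 3: the equation on a face.** Fix a feasible candidate for node $i$, and put $v_j=h_j-g_j$ for $j\in F$. Regular functions extend continuously to $[-\infty,\infty]^d$, so their limits do not depend on the order in which they are taken. For nonempty $T\subset F$ and $s\in\{\pm\}^{[d]\setminus T}$, we use the superscript $s$ for the corresponding face.

Let $S$ consist of the true and candidate parents of nodes in $T$ that lie outside $T$. Then $|S|\le2k(k+1)$. Give these nodes their signs from $s$. By (B.7) and regularity,
$$
\mathbb E_{\mathbb Q}\,|v_j(X)-v_j^s(X_T)|\le C\eta,\qquad j\in T.
$$
Combining this with (B.8) and Lemma 3.1(a), every test with these sets and signs satisfies
$$
\Big|\mathbb E_{\mathbb Q}\sum_{j\in T}v_j^s(X_T)\,\partial_j\varphi(X_T)\Big|\le C\sqrt\eta. \tag{B.9}
$$

**Step 4: induction.** Let $\Delta_m$ be the maximum of $\|v_l^s\|_\infty$ over all $T\subset F$ with $|T|=m$, all signs $s$ and all $l\in T$. Put $\Delta_0=0$. Fix $T$ of size $m$, together with $s$.

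Suppose that $l$ is not a collector of $T$ in the candidate graph. Then $h_l^s$ does not depend on $x_j$ for some $j\in T\setminus\{l\}$. It is therefore within $\Delta_{m-1}$ of both limits of $g_l^s$ as $x_j\to\pm\infty$. By monotonicity, $g_l^s$ lies between these limits. Hence $\|v_l^s\|_\infty\le\Delta_{m-1}$.

There is at most one collector $l$. If there is one, put $\Delta=\|v_l^s\|_\infty\le2\Lambda$, and suppose that $\Delta\ge20\Lambda\eta$. Pick a point where $|v_l^s|\ge0.9\Delta$. Clip its coordinates to $[-20\Lambda/\Delta,\,20\Lambda/\Delta]$ and round them towards zero, to obtain an admissible centre $y$. Each of these two operations changes $v_l^s$ by at most $0.1\Delta$.

Choose an admissible radius $\rho\in[\Delta/(20\Lambda),\,\Delta/(10\Lambda)]$. On the cube of radius $\rho$ about $y$, the function $v_l^s$ has one sign and absolute value at least $\Delta/2$. For the test $(l,y,\rho)$, equations (B.6) and (B.9) give
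$$
c\Delta^C\le\frac\Delta2\,\mathbb Q(|X_T-y|\le\rho/2)\le C(\Delta_{m-1}+\sqrt\eta).
$$
In all cases, including $\Delta<20\Lambda\eta$, we conclude that $\Delta_m\le C(\Delta_{m-1}+\sqrt\eta)^{1/C}$. After at most $k+1$ steps, $\Delta_{|F|}\le C\eta^{1/C}$.

Finally, take $T=F$. The function $h_i$ depends only on $x_F$, and it is within $\Delta_{|F|}$ of $g_i^s$ for every $s$. Applying monotonicity one coordinate at a time shows that
$$
\min_sg_i^s(x_F)\le g_i(x)\le\max_sg_i^s(x_F).
$$
Hence $\|h_i-g_i\|_\infty\le C\eta^{1/C}$. Taking $\eta$ to be a sufficiently high power of $\varepsilon$ proves the error bound. The bound on the size of the linear programs follows from the count of tests in Step 2. ∎

### B.7 Proof of Proposition 4.1

We use the following criterion. If a probability density $p$ satisfies $\mathcal L_0^*p=\operatorname{div}(gp)$ against all test functions in $C_c^\infty$, then it is stationary for (2.1). Indeed, Echeverría's theorem gives a stationary solution of the martingale problem with marginal $p$ (Ethier & Kurtz, 1986, Theorem 4.9.17). That process is a weak solution of the SDE (Kurtz, 2011).

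**A basic construction for stable jumps.** The variable $N_i$ is stable, possibly with an added independent Gaussian. Its density $f_i$ is smooth, has a bounded derivative, and satisfies $f_i(x)\ge c(1+|x|)^{-3}$ (Zolotarev, 1986). Also $\mathcal L_i^*f_i=0$.

Let $\Psi\ne0$ be the fifth derivative of a function in $C_c^\infty(\mathbb R)$. For large $|x|$, the function $\mathcal A_i^*\Psi$ is the convolution of $\Psi$ with the Lévy density. Five integrations by parts show that it and its derivatives are $O(|x|^{-6})$. Hence $\mathcal A_i^*\Psi/f_i$ and $\mathcal L_i^*\Psi'/f_i$ are Lipschitz and vanish at infinity.

For small $\epsilon>0$, define
$$
\begin{aligned}
p(x_1,x_2)&=f_1(x_1)f_2(x_2)+\epsilon\,\Psi'(x_1)\Psi'(x_2),\\
J(x_1,x_2)&=\epsilon\,(\mathcal L_1^*\Psi')(x_1)\,\Psi(x_2)+\epsilon\,\Psi'(x_1)\big[\mathcal A_2^*\Psi(x_2)+a_2x_2\Psi'(x_2)\big].
\end{aligned}
$$
Then $p\ge f_1f_2/2$ is a probability density, and $(\mathcal L_1^*+\mathcal L_2^*)p=\partial_2J$. So $p$ is stationary for $g_1=0$ and $g_2=J/p$.

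The function $g_2$ is bounded and Lipschitz, and it tends to zero as either variable tends to infinity. It is therefore saturating. It is not identically zero, since (2.3) would then force $p=f_1f_2$. Hence it depends on $x_1$.

**(i)** For two nodes $j,l$ and $H\in C_c^\infty(\mathbb R^{\{j,l\}})$, put
$$
v_j=\frac{\partial_lH}{f_jf_l},\qquad v_l=-\frac{\partial_jH}{f_jf_l}. \tag{B.10}
$$
Then $\partial_j(v_jf_jf_l)+\partial_l(v_lf_jf_l)=0$. If $i$ lies on a two-cycle, use this field on that cycle. The models $g=0$ and $\tilde g=v$ share the stationary density $\prod_uf_u$.

Otherwise, relabel the nodes so that $i=2$ and its parents $1$ and $3$ form a two-cycle. Take the basic construction, with all other mechanisms zero. The first three coordinates have density $\bar p=pf_3$. With $(j,l)=(1,3)$ in (B.10),
$$
\partial_1(v_1\bar p)+\partial_3(v_3\bar p)=\epsilon\,\partial_3H\cdot(\Psi'/f_1)'(x_1)\,\Psi'(x_2).
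$$
This is cancelled by $\partial_2(v_2\bar p)$ if we set
$$
v_2=-\epsilon\,\partial_3H\cdot(\Psi'/f_1)'(x_1)\,\Psi(x_2)/\bar p .
$$
The function $v_2$ is smooth and compactly supported in its three variables, and it is nonzero for suitable $H$. Thus $g$ and $g+v$ are equivalent, and both are compatible with $G$.

**(ii)** Exchange the roles of the two nodes in the definition of $J$. The density $p$ is unchanged.

**(iii)** Replace $a_1$ by $2a_1$ and $Z_1(t)$ by $Z_1(2t)$. This doubles $\mathcal L_1$ and leaves $f_1$ and $p$ unchanged. It changes $J$ by $\epsilon(\mathcal L_1^*\Psi')(x_1)\Psi(x_2)$. The change is nonzero, since otherwise $f_1+\epsilon\Psi'$ would, for small $\epsilon$, be a second stationary density for $\mathcal L_1$.

**(iv)** Take $a_i=1$, $\sigma_i^2=2$ and $\nu_i=0$. Let $\gamma$ be the standard Gaussian density, and let
$$
P_th(x)=\int h\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)\gamma(z)\,dz
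$$
be the Ornstein–Uhlenbeck semigroup. Let $\zeta$ be the bounded odd function with $\zeta'(x)=(1+x^2)^{-3/4}$, and put $\Phi(x)=\int_{-\infty}^x\zeta\gamma$. Take a nonzero $\Psi\ge0$ in $C_c^\infty(\mathbb R)$, and define
$$
\kappa=\Psi'/\gamma,\qquad w(x_1,x_2)=-\int_0^\infty P_t\zeta(x_1)\,P_t\kappa(x_2)\,dt .
$$

The function $\kappa$ is Lipschitz and compactly supported, and it has Gaussian mean zero. Hence
$$
|P_t\kappa(x)|\le C\min(z,1/z),\qquad z=e^{-t}(1+|x|).
$$
It follows that $w$ is bounded. Since $(P_th)'=e^{-t}P_th'$, it is also smooth with bounded derivatives. It has Gaussian mean zero and satisfies $\mathcal L_0w=\zeta(x_1)\kappa(x_2)$.

For small $\epsilon>0$, the function $p=\gamma(x_1)\gamma(x_2)(1+\epsilon w)$ is therefore a probability density with
$$
\mathcal L_0^*p=\epsilon\,\partial_1\partial_2\big[\Phi(x_1)\Psi(x_2)\big].
$$
So $p$ is stationary for both
$$
g=\Big(0,\ \frac{\epsilon\,\zeta(x_1)\,(\Psi/\gamma)(x_2)}{1+\epsilon w}\Big)
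\qquad\text{and}\qquad
\tilde g=\Big(\frac{\epsilon\,(\Phi/\gamma)(x_1)\,\kappa(x_2)}{1+\epsilon w},\ 0\Big).
$$

By Mills' inequality, $\Phi/\gamma=O(1/|x|)$. Its derivative $\zeta+x\Phi/\gamma$ is thus bounded, so both mechanisms are bounded and Lipschitz. They vanish for $x_2$ outside the support of $\Psi$, and they have limits as $x_1\to\pm\infty$ by dominated convergence. Hence they are saturating. Their graphs are $1\to2$ and $2\to1$.

It remains to check that $g_2$ is monotone in $x_1$. The inequality $1+x^2\le2(1+(x+y)^2)(1+y^2)$ gives
$$
P_t\zeta'(x)\le C\zeta'(e^{-t}x)\le Ce^{3t/2}\zeta'(x).
$$
For $x_2$ in the support of $\Psi$, we have $|P_t\kappa(x_2)|\le Ce^{-t}$, and so
$$
|\partial_1w|\le C\zeta'(x_1)\int_0^\infty e^{-t}e^{3t/2}e^{-t}\,dt\le C\zeta'(x_1).
$$
Thus $\zeta'(1+\epsilon w)-\epsilon\zeta\,\partial_1w>0$ there for small $\epsilon$. This shows that $\partial_1g_2\ge0$ everywhere. ∎
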